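\documentclass[12pt,oneside]{book}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\DC{\mathcal{D}}
\def\EC{\mathcal{E}}
\def\OC{\mathcal{O}}
\def\RC{\mathcal{R}}
\def\LL{\mathbf{L}}
\def\N{\mathbf{N}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\al{\alpha}
\def\be{\beta}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\ka{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\Si}{\Sigma}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\frontmatter

\title{Nonlinear Markov games that compute:\\
robust failure of the law of large numbers\\ for two major players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Preface}

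In a nonlinear Markov game a few major players, or principals, choose the
transition rates of a pool of $N$ small agents. One hopes that such a game
becomes simple for large $N$: the pool should follow a kinetic equation, and the
principals should face a deterministic differential game. This hope is justified
for one principal and for two principals with opposite interests. Kolokoltsov and
Malafeyev \cite{KM}, whose theory is built on this reduction, expect a similar
picture for several principals with arbitrary interests.

We show that there is no general theorem of this kind for exact Markov perfect
equilibria in continuous time. Two principals acting on a common pool with at
least three states are enough to rule it out. There are three results.

(1) The equilibrium can carry out a computation on the size of the population.
Let $S$ be any set of integers for which the inclusion $n\in S$ can be tested in
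$O(n)$ steps, for instance the set of primes. We construct a game, with data
independent of $N$ and with a unique equilibrium for each $N$, and an integer $r$
with the following property. For all large $n$ and $N=rn$, the first principal
gets at least $1$ if $n\in S$ and at most $-1$ if $n\notin S$.

(2) This behavior survives all sufficiently small Lipschitz perturbations of the
rates and payoffs. Moreover, take any $C^1$ game in which the controls of the two
principals enter additively, and give each principal a fixed number of extra
controls that have no effect. Then open sets of games that decide $S$, with a
small positive gap in the payoff, lie arbitrarily close to this game. The initial
game may be zero-sum.

(3) No efficiently computable description can replace the missing limit. For one
fixed game with a unique equilibrium, finding the payoff to a fixed accuracy from
the binary digits of $N$ is EXP-hard. For each $\varepsilon>0$ it takes more than
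$N^{1-\varepsilon}$ steps for infinitely many $N$. No complexity hypothesis is
needed for this bound.

Our terminal payoffs are Lipschitz, as in \cite{KM}, but not smooth. We make no
claim about approximate equilibria with memory, or about games in which the
controls are frozen on time steps much longer than $1/N$.

\section*{Basic notation}

For vectors and finite arrays, $|\cdot|$ is the maximum norm, and distances are
measured in this norm. The norm $\|f\|_{bLip}$ is the sum of the sup-norm and the
Lipschitz constant of $f$. We put $t^+=\max(t,0)$, $t^-=\max(-t,0)$ and
\[
[t]=\min(1,t^+), \qquad \langle t;a,b\rangle=\left[\frac{t-a}{b-a}\right].
\]
Thus $\langle t;a,b\rangle$ is the ramp that equals $0$ at $t=a$ and $1$ at $t=b$.
The case $a>b$ is allowed.

Let $\Si_d$ be the simplex of probability vectors in $\R^d$, and
$\Si_d^N=\Si_d\cap \Z^d/N$. With $e_1,\dots,e_d$ the standard basis, let
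\[
E=\{e_j-e_i:\ i\neq j\}, \qquad \LL=\{z\in \Z^d:\ z_1+\dots+z_d=0\}
\]
be the set of jumps and the lattice they generate. For a function $u$ on $\LL$ we
write $D_eu(z)=u(z+e)-u(z)$ and $Du=(D_eu)_{e\in E}$. Superscripts $k=1,2$ on
controls and on elements of $\R^2$ denote components.

\section*{Standard abbreviations}

LLN: law of large numbers. ODE: ordinary differential equation. EXP: the class of
problems solvable in time $2^{\mathrm{poly}(l)}$ on inputs of length $l$.

\tableofcontents

\mainmatter

\chapter{Introduction: the model and the main results}
\label{chintro}

In this chapter we describe the game and state the results, starting with the
simplest version. The last section explains the mechanism and the plan of the
proof.

\section{Two principals on a common pool}

We use the model of \cite[Sections 3.3 and 3.4]{KM}, with a separate payoff for
each principal. Principal $k=1,2$ chooses a control $b^k$ from a compact convex
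set $U^k$ in a Euclidean space. If $x\in \Si_d^N$ is the distribution of the
agents and $b=(b^1,b^2)$, each agent moves from state $i$ to state $j\neq i$ at
the rate $Q_{ij}(x,b)\ge 0$. The distribution is then a Markov chain with the
generator
\[
L^{N,b}f(x)=\sum_{e\in E}q_e(x,b)D^N_ef(x), \qquad
D_e^Nf(x)=N\big(f(x+e/N)-f(x)\big),
\]
where $q_{e_j-e_i}=x_iQ_{ij}$, and $D_e^Nf(x)=0$ if $x+e/N\notin \Si_d$. The
kinetic equation is
\begin{equation}
\label{eqkin}
\dot x=xQ(x,b)=\sum_e q_e(x,b)\,e.
\end{equation}
Principal $k$ maximizes the expectation of the integral of a running payoff
$B_k(x,b)$ plus a terminal payoff $G_k(x)$.

By a {\it game} we mean a collection $\Ga=(Q_{ij},B_k,G_k)$ of Lipschitz
functions, which do not depend on $N$. The distance between two games with the
same control sets is the sum of the $bLip$-norms of the differences of their data.

Throughout, $t$ denotes the time that remains to be played. For
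$p=(p_e)\in(\R^2)^E$, the {\it local game} at $(x,p)$ is the static game with the
payoffs
\[
H_k(x,p,b)=B_k(x,b)+\sum_e q_e(x,b)p_e^k, \qquad k=1,2.
\]
Let $\EC(x,p)\subset\R^2$ be the convex hull of the payoff vectors of its mixed
Nash equilibria. By an {\it equilibrium} with $N$ agents we mean an absolutely
continuous solution $V^N=(V_1^N,V_2^N)$ of
\begin{equation}
\label{eqNash}
\frac{\pa V^N}{\pa t}(t,x)\in \EC\big(x,D^NV^N(t,x)\big), \qquad
V^N(0,x)=G(x), \qquad x\in\Si_d^N.
\end{equation}
By the Bellman equation of each principal, the payoff of every Markov perfect
equilibrium satisfies \eqref{eqNash}, whether it uses pure strategies, mixed
strategies or a public random signal (see \cite{Levy} for this background). The
map $\EC(x,\cdot)$ is upper semicontinuous, grows at most linearly, and has
compact convex values, which are nonempty by \cite{Gl}. Hence \eqref{eqNash}
always has a solution \cite{AC}. By the maximum principle, every solution
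satisfies $|V^N|\le\sup|G|+t\sup|B|$.

We call a game {\it regular} if each local game has exactly one Nash equilibrium,
which is pure and depends on $p$ in a Lipschitz way. Then \eqref{eqNash} is an ODE
with a locally Lipschitz right-hand side. So for every $N$ a regular game has
exactly one Markov perfect equilibrium, up to null sets of times, and this
equilibrium is pure.

\section{Dependence on the number of agents: the simplest version}

We call $S\subset\N$ a {\it linear-time set} if a multitape Turing machine decides
whether $n\in S$ in $O(n)$ steps. It does not matter whether $n$ is given in unary
or in binary form. Since $n$ has about $\log_2n$ binary digits, the bound allows
exponential time in the usual sense. In particular, all sets decidable in
polynomial time are included, and so is the set of primes.

\begin{theorem}
\label{thsimple}
For every linear-time set $S$ there exist a regular game with $d=3$, an integer
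$r$ and a point $x^*\in\Si_3^r$ such that, for all sufficiently large $n$,
\[
V_1^{rn}(1,x^*)\ge 1 \quad\text{if } n\in S, \qquad
V_1^{rn}(1,x^*)\le -1 \quad\text{if } n\notin S.
\]
The control sets of this game are cubes. The rates $Q_{ij}$ are positive affine
functions of $b$, the running payoffs are polynomials in $b$, and neither depend
on $x$. The terminal payoffs are piecewise affine.
\end{theorem}

If $S$ and its complement are infinite, the payoffs have no limit. Averaging over
the size of the population does not help in general: if $S$ consists of those $n$
for which $\lfloor\log_2\log_2n\rfloor$ is even, then the Ces\`aro means of the
sequence $V_1^{rn}(1,x^*)$ diverge too.

\section{Open sets of games}

We call a game {\it additive} if each of the functions $Q_{ij}$, $B_k$ is the sum
of a $C^1$ function of $(x,b^1)$ and a $C^1$ function of $(x,b^2)$, and $G$ is
$C^1$. This is the form usually assumed in the theory of differential games. Let
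\[
m=1+4d(d-1).
\]
Any game can be regarded as a game with the control sets $U^k\times[0,1]^m$ whose
data do not depend on the new coordinates. The following is our main result.

\begin{theorem}
\label{thmain}
Let $d\ge3$, let $\Ga_0$ be an additive game, $S$ a linear-time set, and
$\varepsilon_0>0$. Among the games with the control sets $U^k\times[0,1]^m$ there
is a nonempty open set $\OC$, contained in the $\varepsilon_0$-neighborhood of
$\Ga_0$, with the following property. There exist $T,\Delta>0$, $v\in\R$,
$r,n_0\in\N$, $x^*\in\Si_d^r$ and two control profiles $b_{on}$, $b_{off}$ such
that, for every game in $\OC$, every $N=rn$ with $n\ge n_0$ and every equilibrium
$V^N$:

(i) $V_1^N(T,x^*)\ge v+\Delta$ if $n\in S$, and $V_1^N(T,x^*)\le v-\Delta$ if
$n\notin S$.

(ii) For $t\in[T/2,T]$ and $|x-x^*|\le 1/(2dr)$, the only Nash equilibrium of the
local game at $(x,D^NV^N(t,x))$ is $b_{on}$ if $n\in S$, and $b_{off}$ if
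$n\notin S$. Moreover, $x^*Q(x^*,b_{on})\neq x^*Q(x^*,b_{off})$.

If in $\Ga_0$ the rates are affine in $b$ and each $B_k$ is strongly concave in
$b^k\in U^k$, then $\OC$ contains a regular game.
\end{theorem}

By (ii) and the LLN for fixed controls \cite[Theorem 2.5.1]{KM}, the pool started
at $x^*$ follows, for a fixed positive time, one of two different solutions of
\eqref{eqkin}. Which one it follows depends on whether $n\in S$. So the LLN can
fail for the trajectories as well as for the payoffs.

\begin{remark}
The gap $\Delta$ and the horizon $T$ depend on $\varepsilon_0$ and are small in our
construction. The games in $\OC$ are not claimed to be additive in the new
controls. The result extends to more than two principals by adding passive ones.
\end{remark}

Theorems \ref{thsimple} and \ref{thmain} are proved in Chapter \ref{chgames}.

\section{The cost of computing the equilibrium}

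Consider a zero-sum game with a Lipschitz terminal payoff that satisfies the Isaacs
condition. Its value with $N$ agents is within $O(N^{-1/2})$ of the value of the
differential game \cite{Av17}. Thus, for a fixed accuracy, a single number serves
for all large $N$. For general games the situation is very different.

\begin{theorem}
\label{thhard}
There is a game as in Theorem \ref{thsimple} for which the following problem is
EXP-hard: given $N\in r\N$ in binary form, find $V_1^N(1,x^*)$ with an error at
most $1/2$. For every $\varepsilon>0$, any multitape Turing machine solving this
problem makes more than $N^{1-\varepsilon}$ steps for infinitely many $N$.
\end{theorem}

\begin{proof}
By the time hierarchy theorem \cite{AB}, some language $W_0$ of binary words is
decidable in time $O(2^l)$ on words of length $l$, but not in time $O(2^l/l^2)$.
By padding, some EXP-complete language $W_1$ is decidable in time $O(2^l)$. Let
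$S$ consist of the integers with the binary expansions $1w0$, $w\in W_0$, and
$1w1$, $w\in W_1$. These integers are of order $2^l$, where $l$ is the length of
$w$, so $S$ is a linear-time set. Apply Theorem \ref{thsimple}. Apart from
finitely many words, the sign of the approximate payoff decides both languages.
Both claims follow.
\end{proof}

\section{Brief guide to the proof}

If space and time are measured in units of $1/N$, then \eqref{eqNash} becomes a
lattice evolution of the form $\dot u=Lu+F(Du)$, where $L$ generates a random walk.
It runs for a time of order $N$. With two principals the function $F$ can be
prescribed quite freely. The reason is that the optimal control of one principal
reveals the differences of her value function, and the other principal can be paid
according to this control.

The difficulty is to make such an evolution compute in a stable way. It sees only
the differences of $u$, and these are conserved quantities, so small errors tend to
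pile up. It has no clock. Finally, a bounded pattern in $u$ changes the payoff only
by $O(1/N)$.

We therefore place the computation on an interface between two phases, in each of
which the controls are constant. The drift of the pool is transversal to the
interface and sweeps the errors away. On the interface a cellular automaton runs
without a global clock, on an input of length proportional to $N$. If it halts, the
interface starts to move, and this changes the payoff by an amount independent of
$N$. Otherwise the interface stays where it is.

Chapter \ref{chlattice} carries out this construction on the infinite lattice.
Chapter \ref{chgames} realizes it by a game and shows that the rest of the simplex,
where we know nothing about the equilibrium, does not interfere. Related work and
the sources of the ideas used are discussed in the Appendix.

\chapter{A lattice evolution that computes}
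\label{chlattice}

No games appear in this chapter. We fix $d\ge 3$, a linear-time set $S$ and numbers
$q_e>0$, $e\in E$, such that all coordinates of the drift $\mu=\sum_eq_ee$ are
nonzero. We put
\[
L=\sum_eq_eD_e, \qquad q=\sum_eq_e.
\]
After two preparatory sections we define the function $F$, and then prove that it
works under a suitable class of perturbations.

\section{Preliminaries: geometry of the lattice}

Let $I=\{i:\mu_i>0\}$. The {\it level} of $z$ is $\ell(z)=\sum_{i\in I}z_i$. Let
$E^+=\{e\in E:\ell(e)=1\}$, and let $J$ be the number of its elements. For
$e\in E^+$ we call $z+e$ a {\it child} and $z-e$ a {\it parent} of the site $z$.
All sites $z+e$, $e\in E$, are its {\it neighbors}. A {\it lower set} is a subset
of $\LL$ that contains the parents of its elements. Every jump of level $0$ is a
difference of two elements of $E^+$. Hence a lower set that contains all children
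of $z$ contains all neighbors of $z$.

Since $d\ge3$, there is a jump $e_\circ=e_j-e_i$ of level $0$. Put $\pi(z)=z_j$ and
choose $e_*\in E^+$ involving the state $i$. Then
\[
\pi(e_\circ)=1, \qquad \pi(e_*)=0.
\]
The sites of level $0$ split into {\it lines} parallel to $e_\circ$, and $\pi$ is a
coordinate on each line.

Our barriers will be built from a smoothed distance to a lower set, measured along
the drift.

\begin{prop}
\label{propdist}
There are constants $C_0,\ka_0>0$ such that to each nonempty lower set
$\DC\neq\LL$ one can assign a function $h=h_\DC$ on $\LL$, non-increasing in $\DC$,
with the following properties.

(i) $|Dh|\le C_0$, $h\le C_0$ on $\DC$, and $h\ge -C_0$ outside $\DC$.

(ii) $Lh\ge1/2$.

(iii) $D_eh\ge0$ for all $e\in E^+$, and $\max_{e\in E^+}D_eh\ge\ka_0$.

(iv) If $\DC=\{\ell\le0\}$, then $h\ge \ell/\ell(\mu)-C_0$.
\end{prop}

\begin{proof}
On the hyperplane spanned by $\LL$ let
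\[
\tau(x)=\inf_{z\in\DC}\max_i\frac{x_i-z_i}{\mu_i}.
\]
Clearly $\tau\le0$ on $\DC$. If $x\in\LL$ and the maximum is nonpositive for some
$z\in\DC$, then $z-x$ is a sum of elements of $E^+$, and so $x\in\DC$. Thus
$\tau\ge0$ on $\LL\setminus\DC$. Hence $\tau$ is finite, and it is Lipschitz with
the constant $\max_i|\mu_i|^{-1}$. It does not decrease in the directions from
$E^+$, and $\tau(x+t\mu)=\tau(x)+t$. In case (iv), $\tau\ge\ell/\ell(\mu)$.

Let $h$ be the convolution of $\tau$ with a nonnegative mollifier of a large radius
$a$. Then $\mu\cdot\nabla h=1$, $|h-\tau|=O(a)$, and the second derivatives of $h$
are $O(1/a)$, uniformly in $\DC$. Therefore $Lh=1+O(1/a)$. Next,
$\mu=\sum_{e\in E^+}\mu_ee$ with $\mu_{e_j-e_i}=\mu_j|\mu_i|/\ell(\mu)>0$, so also
$\sum_{E^+}\mu_eD_eh=1+O(1/a)$. It remains to fix $a$ large.
\end{proof}

By (i), (ii), the inequality $\ell(\mu)>0$ and Taylor's formula, we can fix
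$\la\in(0,1)$ and $\ka_1>0$ such that, for all these functions $h$,
\begin{equation}
\label{eqexp}
L\exp\{-\la h\}\le-\frac{\la}{3}\exp\{-\la h\}, \qquad
L\exp\{-\la\ell\}\le-\ka_1\exp\{-\la\ell\}.
\end{equation}

The maximum principle will be used in the following form, which allows for moving
domains.

\begin{prop}
\label{propmax}
Let $Y\ge0$ be a bounded function on $\LL\times[0,s^*]$ with $Y(\cdot,0)=0$, and
let $\bar Y(s)=\sup_zY(z,s)$. Assume that each $Y(z,\cdot)$ is the sum of a
Lipschitz function and a non-increasing function. Assume also that, with a constant
$C$, we have $\pa_sY(z,s)\le C\bar Y(s)$ for almost all $s$ such that $Y(z,s)>0$.
Then $Y=0$.
\end{prop}

\begin{proof}
The derivative of $Y(z,\cdot)$ vanishes at almost all of its zeros. Hence
$\bar Y(s)\le C\int_0^s\bar Y$, and Gronwall's lemma applies.
\end{proof}

Typically $Y$ is the positive part of the excess of some function over a barrier.
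At a site where the excess is positive, all its differences $D_e$ are at most
$\bar Y$.

\section{Preliminaries: cellular automata}
\label{secCA}

We use the standard fact that a multitape Turing machine can be simulated by a
one-dimensional cellular automaton with nearest neighbor interaction, with a
slowdown by at most a constant factor. (Each tape is a pair of stacks, and an
automaton can operate a stack in real time; see \cite{Smith,Kutrib}.) So there is
an automaton with a finite alphabet, containing a quiescent letter $0$, a letter
$1$ and a halting letter, that behaves as follows. Let $\xi_j(b)$ be its letter at
the position $j$ after $b$ steps, and start it from
\[
\xi_j(0)=1 \ \text{ for } 0\le j\le n-3, \qquad \xi_j(0)=0 \ \text{ otherwise}.
\]
If $n\in S$, the halting letter first appears after a number of steps between $n$
and $Cn$. If $n\notin S$, it never appears.

We rewrite this computation so that two adjacent cells never have to change
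together. For integers $a,b\ge0$, the {\it active symbol} $\sigma(a,b)$ consists of
the triple
\[
\big(\xi_{a-b-2}(b),\ \xi_{a-b-1}(b),\ \xi_{a-b}(b)\big),
\]
the residue of $a+b$ modulo $4$, and two flags showing whether $a=0$ and whether
$b=0$. We call $\sigma(0,0)$ the {\it seed}. We add two {\it dormant symbols} $0$
and $1$, and put $\sigma(a,-1)=\xi_a(0)$ and $\sigma(-1,b)=0$ for $a,b\ge0$. We
regard $\sigma(a,b)$ as the symbol of the {\it cell} $i=a-b$ in the
{\it generation} $a+b$.

An ordered pair of symbols is called {\it matched} in three cases: both are active
with the same residue; the first is active with the flag $b=0$ and the second is
dormant; the first is dormant and the second is active with the flag $a=0$. For
$a,b\ge0$ not both zero, the pair $\sigma(a-1,b)$, $\sigma(a,b-1)$ is matched and
determines $\sigma(a,b)$. Indeed, the first symbol gives the first two letters of
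the triple (they are $0$ if it is dormant), and the second symbol gives the third
letter. The residue and the flags are also determined. Thus
\[
\sigma(a,b)=f\big(\sigma(a-1,b),\sigma(a,b-1)\big),
\]
where $f$ is a function on matched pairs that does not depend on $n$. We modify $f$
by giving it a special value $o$ whenever the new triple contains the halting
letter. Such entries have generation at least $n$. If $n\in S$, one of them has
generation $O(n)$.

Initially the cell $0$ holds the seed and has the generation $\nu_0=0$, while each
other cell $i$ is dormant and has the generation $\nu_i=|i|-2$. A cell is
{\it ready} if $\nu_{i-1}=\nu_{i+1}=\nu_i+1$. A ready cell may {\it advance}: it
adds $2$ to $\nu_i$ and takes its next symbol, unless the latter is $o$. Advances
preserve the relation $|\nu_{i+1}-\nu_i|=1$, and two adjacent cells are never both
ready.

\begin{prop}
\label{propCA}
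After any sequence of advances the following holds for each cell. If it is ready,
the symbols of the two adjacent cells are matched, and $f$ maps them to its next
symbol (or to $o$). If it is not ready, then either they are not matched, or $f$
maps them to its present symbol.
\end{prop}

\begin{proof}
The generations of the cells $i\pm1$ differ by $0$ or $2$. So two active symbols
are matched exactly when the generations agree. If the cell $i-1$ holds an active
symbol $\sigma(a,b)$ and the cell $i+1$ is dormant, the generations agree exactly
when $a+b=|a-b+2|-2$, that is, when $b=0$. The opposite case is symmetric. Two
dormant cells $i\pm1$ have equal generations only for $i=0$, and then the cell $0$
is not ready. Finally, if the pair is matched and has the generation $\nu$, then
$\nu_i=\nu\pm1$, and $f$ gives the entry of the cell $i$ in the generation $\nu+1$.
\end{proof}

\section{The local rule}
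\label{secrule}

We identify the symbols with distinct points of the arc
$\{(t,1+t^2):0\le t\le1/10\}$, and $o$ with the point $(3,0)$. Let $K$ be the
convex hull of the arc. No three of the chosen points are collinear. So we can fix
$\rho\in(0,1/100)$ such that each of them is at a distance at least $50\rho$ from
every segment joining two others. Since $K$ lies above the tangent to the arc at a
symbol $c$, we have
\begin{equation}
\label{eqradial}
|tc-c|\le2\dist(tc,K), \qquad 0\le t\le1.
\end{equation}
Let $\sigma_1,\sigma_2,\sigma_3$ be the dormant symbol $0$, the seed and the dormant
symbol $1$.

We shall use the following constants:
\begin{gather*}
A=12J, \qquad M=q(2A+4)+2, \qquad \ep=\rho^3,\\
C_1=\frac{3\exp\{2\la C_0\}}{1-\exp\{-\la\ka_0\}}, \qquad
\de=\frac{\ep\exp\{-\la C_0\}}{20C_1}, \qquad C_2=\frac{A+30}{\la},\\
R_0=A+10(M+1)C_0+3C_2, \qquad R=2R_0+3, \qquad R'=q(R+1)+1.
\end{gather*}
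We also fix $s_0\ge A+3$ with $3C_2\exp\{-\ka_1s_0\}\le1$. After these we choose a
large gain $\La$, and last of all a small tolerance $\eta$.

For $p\in(\R^2)^E$, let $\hat p$ be obtained by applying the map
$t\mapsto\sgn(t)(|t|-\de)^+$ to each coordinate. Put
\[
g(p)=-\frac1J\sum_{e\in E^+}p_e^1, \qquad
w=-\frac1J\sum_{e\in E^+}\hat p_e, \qquad v_e=w+\hat p_e.
\]
If $p=Du(z)$ and $u$ nearly vanishes at the children of $z$, then $w$ and $v_e$
approximate $u(z)$ and $u(z+e)$. In this way a site can read its own state and the
states of its neighbors, although it sees only differences.

For a symbol $c$ let $\om_c(v)=\langle|v-c|;\rho+\rho^2,\rho\rangle$, and let
\[
\Pi(w)=\sum_c\langle|w-c|;21\rho,20\rho\rangle\,c.
\]
We define two targets for the state of a site:
\begin{align}
\Theta_{in}&=\Pi(w)+\sum_{(c,c')\ \mathrm{matched}}
\om_c(v_{-e_\circ})\,\om_{c'}(v_{e_\circ})\,\big(f(c,c')-\Pi(w)\big),
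\label{eqin}\\
\Theta_{out}&=\sum_{j=1}^3\big\langle|v^2_{-e_*}-10j|;2,1\big\rangle\,\sigma_j
\nonumber\\
&\quad+\max\Big\{\big\langle\min_{e\in E^+}v^1_{-e};2A+1,2A+2\big\rangle,\
\big\langle w^1;\tfrac14,\tfrac13\big\rangle\Big\}\,o.
\label{eqout}
\end{align}
The first target runs the automaton. In the second, the sum over $j$ is the
{\it loading term}, which reads an initial symbol from a parent. The other term
sends a site towards $o$ once all its parents are high, or once it has already moved
far enough in this direction. We combine the targets as
\begin{gather*}
\Theta=\psi\,\Theta_{in}+(1-\psi)\,\Theta_{out},\\
\psi=\big\langle\dist(w,K);4\rho,3\rho\big\rangle\,
\big\langle\max(v^1_{e_\circ},v^1_{-e_\circ});2A+2,2A+1\big\rangle,
\end{gather*}
and finally put
\begin{equation}
\label{eqF}
F(p)=\chi\,(M,0)+(1-\chi)\,\La\,(\Theta-w), \qquad \chi=\langle w^1;1,2\rangle.
\end{equation}
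The target $\Theta$ always lies in $[0,4]\times[0,2]$. The function $F$ is locally
Lipschitz, and
\begin{equation}
\label{eqFprop}
F \text{ depends only on } \hat p, \qquad F(0)=0, \qquad
F=(M,0) \ \text{ if } w^1\ge2.
\end{equation}
In particular, $F$ is constant on each of the two {\it phases}
\[
\RC_0=\{p:|p|\le\de/5\}, \qquad \RC_1=\{p:g(p)\ge6\}.
\]

The number $n$ enters only through the initial condition
\begin{equation}
\label{equn}
u_n=\Big(A\ell^-,\ 10\,\ell^-+10\big(\min\{2\ell^-,\ \pi,\ 2(n-\pi)\}\big)^+\Big).
\end{equation}
It vanishes on the levels $\ell\ge0$. On the level $-1$ it equals $(A,10j)$, where
$j=2$ for $\pi=1$, $j=3$ for $2\le\pi\le n-1$, and $j=1$ otherwise. Thus $\sigma_j$
is the initial symbol of the cell $i=\pi-1$.

\section{Computation under perturbations}

We study the Cauchy problem
\begin{equation}
\label{eqlat}
\dot u(z,s)=Lu+F(Du)+\zeta(z,s,Du), \qquad u(\cdot,0)=u_n+\bar u_0,
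\end{equation}
on $\LL\times[0,\bar s]$. We call the perturbation $(\zeta,\bar u_0)$
{\it $\eta$-admissible} if two conditions hold.

(A) $|D\bar u_0|\le\eta$ and $|\zeta(z,s,p)|\le\eta(1+|p|)$. The function $\zeta$
is measurable in $s$ and locally Lipschitz in $p$, uniformly in $(z,s)$.

(B) For $\al=0,1$ and $p\in\RC_\al$, it coincides with an affine function
\[
\zeta_\al(z,p)=\zeta_\al(z,0)+\sum_e\zeta_{\al,e}(z)\,p_e, \qquad
\zeta_{\al,e}(z)\in\R,
\]
which satisfies, for all $z$, $e$ and $p$,
\[
|\zeta_\al(z,p)|\le\eta(1+|p|), \qquad
|\zeta_\al(z+e,p)-\zeta_\al(z,p)|\le\eta(1+|p|)/\bar s.
\]

Thus the perturbation varies slowly within the two phases. Elsewhere it may change
arbitrarily from site to site and from moment to moment.

\begin{theorem}
\label{thlattice}
If $\La$ is large enough, there are constants $C_3,\eta,n_1>0$ with the following
property. For all $n\ge n_1$, all $\bar s>0$ and all $\eta$-admissible
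perturbations, problem \eqref{eqlat} has a solution on $[0,\bar s]$ with
$|Du|\le R$. Whenever $\ell(z)\ge C_3$ and $2C_3(n+|z|)\le s\le\bar s$, it satisfies
\begin{align*}
&Du(z,s)\in\RC_1, && u^1(z,s)-u^1(z,0)\ge s/C_3 && \text{if } n\in S,\\
&Du(z,s)\in\RC_0, && |u(z,s)-u(z,0)|\le s/(5C_3) && \text{if } n\notin S.
\end{align*}
\end{theorem}

\begin{proof}
Let $L_\al=\sum_e(q_e+\zeta_{\al,e}(z))D_e$. For small $\eta$ these are Markov
generators. If $Du$ lies in $\RC_\al$ both at $z$ and at $z+e$, then subtracting
the equations at these two sites gives
\begin{equation}
\label{eqdiff}
|\pa_sD_eu(z)-L_\al D_eu(z)|\le\eta(1+\sup|Du|)/\bar s.
\end{equation}
Let the {\it background} $\bar u$ solve $\dot{\bar u}=L\bar u+\zeta_0(z,D\bar u)$
with the initial value $\bar u_0$. It satisfies \eqref{eqdiff} with $\al=0$
everywhere. By Gronwall's lemma,
\begin{equation}
\label{eqback}
|D\bar u|\le3\eta, \qquad |\dot{\bar u}|\le(3q+2)\eta.
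\end{equation}
We write $y=(P,Z)=u-\bar u$, so that $y(\cdot,0)=u_n$.

A site is {\it on} at time $s$ if it had $P\ge A$ at some time not later than $s$.
Let $\DC(s)$ consist of the sites of level $\le0$ and of the sites each of whose
parents had $P\ge2A$ at some time not later than $s$. A site is {\it off} if it is
not in $\DC(s)$, and {\it free} if it is in $\DC(s)$ but is not on. Initially the
negative levels are on, the level $0$ is free, and the positive levels are off.

A local solution with bounded differences exists by Picard's iteration. Let
$[0,s^*]$ be an interval on which
\begin{equation}
\label{eqboot}
|Du|\le R, \qquad |y|\le\ep/10 \ \text{ at off sites}, \qquad
g(Du)\ge6 \ \text{ at on sites}.
\end{equation}
These inequalities hold at $s=0$. In Steps 1--6 we improve them on $[0,s^*]$.

Let us first record their direct consequences. An off site has always been off, so
it is not on. The parents of the sites of $\DC(s)$ are on. Hence $\DC(s)$ and the
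set of on sites are lower sets, and {\it all children of a site that is not on are
off}. Next,
\begin{equation}
\label{eqy}
|\dot y-Ly-F(Du)|\le\eta(R+3), \qquad |\dot y-F(Du)|\le R'.
\end{equation}
A site enters $\DC(s)$ with $|y|\le\ep/10$ and moves with a bounded speed. So the
levels in $\DC(s)$ are bounded above. The function $h=h_{\DC(s)}$ of Proposition
\ref{propdist} is therefore defined, and it does not increase with $s$.

At a site $z$ that is not on, $w$ and $v_e$ differ from $y(z)$ and $y(z+e)$ by at
most $\ep/10+2\de+6\eta\le\ep/2$. If also $P(z)\le1/2$, then $\chi=0$, and for
$\La\ge2R'/\ep$ we get
\begin{equation}
\label{eqrelax}
|\dot y-\La(\Theta-y)|\le\La\ep.
\end{equation}
If \eqref{eqrelax} holds on $[s,s']$ and $\Theta$ stays in a convex set $X$, then,
by the variation of constants,
\begin{equation}
\label{eqcontr}
\dist(y(s'),X)-\ep\le\exp\{-\La(s'-s)\}\big(\dist(y(s),X)-\ep\big).
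\end{equation}

{\it Step 1. Growth of $P$.}
Since $\Theta^1\ge0$, \eqref{eqrelax} gives $P\ge-\ep$ at the sites that are not
on. By \eqref{eqboot}, each on site has a child at which $P$ is smaller by at least
$5$. A chain of such children ends at a site that is not on. Hence $P\ge-\ep$
everywhere, and $LP\ge-q(P+1)$.

We have $F^1\ge M$ at on sites and, for $\La\ge M$, at all sites where $\Theta=o$.
By \eqref{eqy} and the choice of $M$,
\begin{equation}
\label{eqrise}
\dot P\ge1 \quad\text{if } P\le2A+3 \text{ and the site is on or has } \Theta=o.
\end{equation}
So an on site never falls below a value from $[A,2A+3]$ that it has attained. The
sites of negative level have $P\ge2A+3$ for $s\ge s_0$.

{\it Step 2. Bounds near the interface.}
Let $\be=C_2\exp\{-\la\ell-\ka_1s\}$. We claim that, on $\DC(s)$,
\begin{equation}
\label{eqbar}
P\le A+2(M+1)(2C_0-h)+\be, \qquad |Z|\le3+\sqrt\eta\,(2C_0-h)+\be.
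\end{equation}
Initially this holds because $|u_n|\le(A+30)\ell^-\le\be$. It holds at the off
neighbors of $\DC(s)$, where $h\le2C_0$, and at a site that is just entering
$\DC(s)$. Where $P>A$, the site is on, and $\dot P\le LP+M+1$. Where $\pm Z>3$, we
have $\pm F^2\le0$, and $\pm\dot Z\le\pm LZ+\sqrt\eta/2$. On the other hand,
$Lh\ge1/2$, $\dot\be\ge L\be$ by \eqref{eqexp}, and $h$ does not increase in time.
Proposition \ref{propmax}, applied to the excesses over the two barriers, proves
\eqref{eqbar}.

A site that is not on, and each neighbor of such a site, is within two jumps of an
off site. There $h\ge-3C_0$ and $\ell\ge-1$. So at all these sites
\begin{equation}
\label{eqnear}
|y|\le R_0, \qquad\text{and}\qquad |Z|\le5 \ \text{ for } s\ge s_0.
\end{equation}
Consequently, for $s\ge s_0$ the loading term vanishes at all sites that are not on.
For these times the free sites of level $0$ have $\Theta_{out}=o$, by Step 1. Also,
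any free site with $P\ge1/2$ then has $\psi=0$ and $\Theta=o$, and keeps rising by
\eqref{eqrise}.

{\it Step 3. The upper bound for the differences.}
By \eqref{eqnear}, $|D_eu(z)|\le2R_0+1$ unless both $z$ and $z+e$ are on. The same
bound holds everywhere at $s=0$. If both sites are on, \eqref{eqdiff} applies with
$\al=1$, and its right-hand side is at most $1/\bar s$. Proposition \ref{propmax}
with $Y=(\pm D_eu^k-2R_0-1-s/\bar s)^+$ gives
\[
|Du|\le R-1.
\]

{\it Step 4. The automaton.}
Fix a line of level $0$, number its sites by $i=\pi-1$, and write $y_i$ for their
states. We follow the line as long as none of its sites is on.

We start with the loading. Let $c_i$ be the initial symbol of the cell $i$, and
define $s_1$ by $\exp\{-\La s_1\}=3\rho/2$. The sites of level $-1$ have speed at
most $M+R'$. For large $\La$ they move by at most $1/2$ during $[0,s_1]$. We claim
that, on this interval,
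\begin{equation}
\label{eqload}
|y_i-(1-\exp\{-\La s\})c_i|\le\ep.
\end{equation}
Indeed, suppose this holds for all $i$ with $2\ep$ in place of $\ep$. Then
$\Theta_{out}=c_i$. By \eqref{eqradial}, a point within $3\ep$ of
$(1-\exp\{-\La s\})c_i$ and within $4\rho$ of $K$ is at a distance between
$\rho+\rho^2$ and $20\rho$ from $c_i$. Hence all weights $\om_c$ in \eqref{eqin}
vanish, and $\Theta_{in}=c_i$ whenever $\psi>0$. So $\Theta=c_i$, and
\eqref{eqrelax} gives \eqref{eqload}. In particular, $|y_i-c_i|\le2\rho$ at time
$s_1$.

From time $s_1$ on, let $c_i$ denote the present symbol of the cell $i$. For a
ready cell let $c_i'=f(c_{i-1},c_{i+1})$. If $c_i'\neq o$, we let the cell advance
at the first moment when $|y_i-c_i'|\le\rho+2\rho^2$. We claim the following.

(a) If the cell $i$ is not ready, then $|y_i-c_i|\le2\rho$.

(b) If it is ready, then either $\dist(y_i,[c_i,c_i'])\le2\rho$, or $c_i'=o$ and
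its $P$-coordinate is at least $1/2$.

The speeds are uniformly bounded. By continuity it is therefore enough to derive (a)
and (b) from the same statements with $5\rho/2$ in place of $2\rho$. Under this
assumption the choice of $\rho$ shows that the state of a cell $i$ gives a nonzero
weight $\om_c$ only for $c=c_i$. Moreover, $\psi=1$ at this cell unless it is ready
with $c_i'=o$.

For a cell that is not ready, Proposition \ref{propCA} gives $\Theta=c_i$. Such a
cell relaxes to $c_i$ according to \eqref{eqcontr}, which proves (a).

For a ready cell,
\[
\Theta_{in}=\om\,c_i'+(1-\om)\Pi(w),
\]
where $\om$ is the product of the weights of the two adjacent cells. These two cells
are not ready, and they keep their symbols until the cell $i$ advances. Let $s'$ be
the first moment, after the cell $i$ became ready, at which both are within
$\rho+2\rho^2$ of their symbols. By \eqref{eqcontr} the wait is at most $1/\La$.
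Before $s'$ we have $\om=0$. From $s'+4\rho/\La$ on we have $\om=1$, because
\[
(\rho+2\rho^2)\exp\{-4\rho\}+\ep\le\rho-\rho^2.
\]
Until $s'$ the cell $i$ stays within $2\rho$ of $c_i$, where $\psi=1$ and
$\Theta=c_i$. During the next $4\rho/\La$ units of time it moves by at most
$16\rho$, so that still $\Pi(w)=c_i$. Thus $\Theta_{in}$ always lies in
$[c_i,c_i']$, and it equals $c_i'$ after a time at most $2/\La$.

If $c_i'\neq o$, then (b) follows from \eqref{eqcontr}. The time from becoming ready
to advancing lies between $\rho/\La$ and $C/\La$, with $C$ depending only on $\rho$.
An advance to a generation $\nu\ge2$ can begin only after an adjacent cell has
advanced to the generation $\nu-1$. Hence the case $c_i'=o$ cannot arise before the
time $(n-1)\rho/\La$, which exceeds $s_0$ for large $n$. If $c_i'=o$, we therefore
have $\Theta_{out}=o$ by Step 2. So $\Theta\in[c_i,o]$, and (b) follows from
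\eqref{eqcontr} and the last statement of Step 2. After a time at most $2/\La$ we
have $\Theta=o$, and by \eqref{eqrise} the site is on after at most $A+1$ further
units of time.

We draw two conclusions. First, for $s\le s_0$, and for all $s$ if $n\notin S$,
\begin{equation}
\label{eqpinned}
|y|\le2 \ \text{ and } \ P\le1/2 \ \text{ on the level } 0, \qquad
\DC(s)=\{\ell\le0\}.
\end{equation}
Second, let $n\in S$, and consider a halting entry of the least generation. By
induction on the generation, its cell is ready to pass to it by a time $O(n)$,
unless some site of the line is on already. By then only cells with $|i|=O(n)$ can
have been ready. Thus, provided $s^*$ is that large,
\begin{equation}
\label{eqignite}
\text{by a time } O(n), \text{ each line contains an on site with } |\pi|=O(n).
\end{equation}
The constants here do not depend on the line or on $\eta$.

{\it Step 5. The off sites.}
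An off site has a parent with $P<2A$. Its parent in the direction $-e_*$ has
$|Z|\le5$, by \eqref{eqpinned} for $s\le s_0$ and by \eqref{eqnear} afterwards.
Hence $\psi=\chi=0$ and $\Theta=0$, so that
\[
F(Du)=\frac{\La}{J}\sum_{e\in E^+}\widehat{D_eu}.
\]
We claim that, at off sites,
\begin{equation}
\label{eqoff}
|y|\le\phi=C_1\de\exp\{-\la h\}\le\ep/20.
\end{equation}
The last inequality follows from $h\ge-C_0$. Let $Y=(|y|-\phi)^+$ at off sites and
$Y=0$ elsewhere. The set of off sites shrinks and $\phi$ grows with time. So, by
Proposition \ref{propmax} and by symmetry in the sign, it suffices to show that
$\dot y^k(z)\le C\bar Y$ whenever $z$ is off and $y^k(z)>\phi(z)$.

For an off neighbor $z+e$ we then have $D_ey^k\le D_e\phi+\bar Y$. All children of
$z$ are off, and $D_e\phi\le0$ for $e\in E^+$. As $3\eta\le\de$, this gives
$\widehat{D_eu^k}\le\bar Y$ for $e\in E^+$, and $F^k\le\La\bar Y$.

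Suppose that $h(z)\le2C_0$. By Proposition \ref{propdist} (iii) and the choice of
$C_1$, some $e\in E^+$ has $D_e\phi\le-3\de$, and so
$\widehat{D_eu^k}\le\bar Y-\de$. For $\La\ge JR'/\de$ we obtain
\[
\dot y^k\le R'+\La\bar Y-\La\de/J\le\La\bar Y.
\]

Suppose that $h(z)>2C_0$. Then all neighbors of $z$ are off, and
\[
\dot y=L_0y+F(Du)+\vartheta, \qquad \vartheta=\zeta(z,s,Du)-\zeta_0(z,Du).
\]
For small $\eta$, \eqref{eqexp} gives $L_0y^k\le-\la\phi/4+C\bar Y$. If
$\phi(z)\ge\de\exp\{-\la C_0\}/20$, then $|\vartheta|\le2\eta(1+R)\le\la\phi/4$ for
small $\eta$. Otherwise $\phi\le\de/20$ at $z$ and at its neighbors, so $Du$ is
within $2\bar Y$ of $\RC_0$. Since $\zeta-\zeta_0$ is locally Lipschitz and vanishes
on $\RC_0$, we get $|\vartheta|\le C\bar Y$. In both cases $\dot y^k\le C\bar Y$,
and \eqref{eqoff} is proved.

{\it Step 6. The on sites.}
Let $e\in E^+$. If $z$ is on and $z+e$ is not, then
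\[
P(z)-P(z+e)\ge A-1.
\]
Indeed, if $z+e$ is off, or if $s\le s_0$, then $P(z)\ge A$ and $P(z+e)\le1$.
Otherwise $P(z)\ge2A$ by Step 1, while $P(z+e)<A$. If $z$ is not on, then $z+e$ is
off and $P(z)-P(z+e)\ge-2\ep$.

Thus $-D_eu^1(z)\ge-1$ unless both ends are on, and this bound holds everywhere at
$s=0$. As in Step 3, \eqref{eqdiff} and Proposition \ref{propmax} give
$-D_eu^1\ge-2$ everywhere. Therefore, at an on site that has a child which is not on,
\[
g(Du)\ge(A-2)/J-2\ge8.
\]
This applies to any site at the moment when it turns on. The bound $g(Du)\ge8$ also
holds at all on sites at $s=0$.

If all children of $z$ are on, then all its neighbors are on, and by \eqref{eqdiff}
the function $g=g(Du)$ satisfies $\dot g\ge L_1g-1/\bar s$ at $z$. Apply Proposition
\ref{propmax} to the function equal to $(8-g-s/\bar s)^+$ at on sites and to $0$
elsewhere. We get $g(Du)\ge7$ at all on sites.

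{\it Step 7. Continuation.}
Steps 3, 5 and 6 improve the three inequalities \eqref{eqboot} by fixed margins, and
the speeds are uniformly bounded. No new off sites appear. A site that turns on
shortly after $s^*$ has, at time $s^*$, $P\ge A-1$ and off children, so $g(Du)\ge7$
there. Hence \eqref{eqboot} extends beyond $s^*$ by a time that does not depend on
$s^*$. So the solution and all the above estimates extend to $[0,\bar s]$.

{\it Step 8. The outcome.}
Let $n\notin S$. By \eqref{eqpinned}, all sites of positive level are always off. By
\eqref{eqoff} and Proposition \ref{propdist} (iv), $Du\in\RC_0$ above a fixed level.
By \eqref{eqback}, at these sites
\begin{equation}
\label{eqno}
|u(z,s)-u(z,0)|\le1+(3q+2)\eta s.
\end{equation}

Let $n\in S$. If a site of level $0$ has $P\ge2A+3$, then the adjacent free sites on
its line have $\psi=0$ and $\Theta=o$. By \eqref{eqrise} they reach $2A+3$ within the
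time $2A+4$. In view of \eqref{eqignite}, every site $z$ of level $0$ has
$P\ge2A+3$ from a time $O(n+|z|)$ on.

Free sites of positive level exist only after $s_0$. As long as $\psi=0$, the target
of such a site lies in $[0,o]$. By \eqref{eqcontr} the site stays within $\ep$ of
this segment until $P=1/2$, and afterwards it keeps rising. So it never approaches
$K$, and $\psi=0$ throughout. Once all its parents have $P\ge2A+3$, it has
$\Theta=o$, and it reaches $2A+3$ within the time $2A+4$. By induction on the level,
there is a constant $C_3$, independent of $\eta$, such that every site $z$ with
$\ell(z)\ge0$ is on from the time $C_3(n+|z|)$. We take $C_3$ larger than the fixed
level found above.

Now let $s\ge2C_3(n+|z|)$ and $j=\lfloor s/(2C_3)\rfloor$. Then $z$ and all its
descendants within $j$ jumps are on. Following the chain of children from Step 1 for
$j$ jumps, we get
\[
P(z,s)\ge5j-1\ge2s/C_3
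\]
for large $n$. Together with \eqref{eqback} and \eqref{eqno}, this proves the theorem
for small $\eta$ and large $n_1$.
\end{proof}

\chapter{From lattice evolutions to games of major players}
\label{chgames}

Here we prove Theorem \ref{thmain}. We first build a static game whose equilibrium
evaluates the rule $F$. We then attach it, with a small weight, to the given game.
Finally, we compare an arbitrary equilibrium with a solution of \eqref{eqlat}.

Fix a point $x_0$ with rational coordinates in the interior of $\Si_d$, and put
$\bar p_e=\nabla G(x_0)\cdot e$, where $G$ is the terminal payoff of $\Ga_0$. By
additivity there is a profile $b_*$ such that $b_*^k$ maximizes $H_k(x_0,\bar p,b)$
over $b^k$, whatever the other principal does. We add small constants to the rates
$Q_{ij}$ so that they become positive and all coordinates of $x_0Q(x_0,b_*)$ become
nonzero. This does not affect the property of $b_*$, and we keep the same notation
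for the new game. Put
\[
q_e=q_e(x_0,b_*), \qquad \bar H=H(x_0,\bar p,b_*).
\]
Let $F$, $\de$, $R$, $C_3$ and $\eta$ be given by Chapter \ref{chlattice} for these
$q_e$.

\section{A static game that evaluates the rule}

We call the $m$ new coordinates $a^k\in[0,1]^m$ of principal $k$ her {\it gates}. They
are denoted by $\al^k$, $\be^k_{e,\pm}$ and $\tilde\be^k_{e,\pm}$, $e\in E$. We want
them to take the values
\begin{equation}
\label{eqgates}
\begin{gathered}
\al^1=[g(p)-3], \qquad \al^2=[3\al^1-1],\\
\be^k_{e,\pm}=\left[\frac{\pm p_e^k-\de/2}{R+1}-2\al^{3-k}\right], \qquad
\tilde\be^k_{e,\pm}=\left[\be^{3-k}_{e,\pm}-\frac{\de/2}{R+1}\right].
\end{gathered}
\end{equation}
The gates $\be$ report the differences of one's own value function, and the gates
$\tilde\be$ copy the report of the opponent. The gates $\al$ switch the reports off
in the phase $\RC_1$. Read in the given order, \eqref{eqgates} defines a Lipschitz
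map $p\mapsto a(p)$.

For each gate $a_j$ of principal $k$, formula \eqref{eqgates} has the form
\[
a_j=[\varphi_j], \qquad
\varphi_j=\sum_e\theta_{j,e}\,p_e^k+\varphi_{j,0}(a^{3-k}),
\]
with constants $\theta_{j,e}$ and an affine function $\varphi_{j,0}$. Put
$\theta_e(a)=\sum_j\theta_{j,e}a_j$, where the sum is over the gates of both
principals, and
\[
\Psi_k(p,a)=\sum_e\theta_e(a)\,p_e^k
+\sum_{j\text{ of }k}\Big(a_j\varphi_{j,0}(a^{3-k})-\tfrac12(a_j)^2\Big).
\]
Up to terms that do not depend on $a^k$, this is the sum of the expressions
$a_j\varphi_j-\frac12(a_j)^2$ over the gates of principal $k$. We enlarge the two
phases to
\[
\RC_0'=\{|p|\le\de/4\}, \qquad \RC_1'=\{g(p)\ge5\}.
\]

\begin{prop}
\label{propgates}
The following holds for $|p|\le R+1$.

(i) There are polynomials $\Phi_k$ such that
$|\Phi_k(a^{3-k}(p))-F^k(p)|\le\eta/4$.

(ii) On $\RC_0'$ all gates of $a(p)$ equal $0$. On $\RC_1'$ we have $\al^1=\al^2=1$,
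and all other gates equal $0$.

(iii) Let $\om\le\de/(4R+4)$. Suppose that the payoff of principal $k$ in a static
game is $\Psi_k(p,a)$ plus a continuous function that is $\om$-Lipschitz in $a^k$.
Then every mixed Nash equilibrium is supported within $10\om$ of $a(p)$. For
$p\in\RC_0'\cup\RC_1'$ it is exactly $a(p)$.
\end{prop}

\begin{proof}
(i) We check that each of $a^1(p)$ and $a^2(p)$ determines $F(p)$, using
\eqref{eqFprop} and the inequality $|g-w^1|\le\de$. If $\al^{3-k}=0$, then $\hat p^k$
can be recovered both from the gates $\be^k$ and from their copies. If $\al^1>0$, then
$F=(M,0)$. If $\al^1=0$, then $\al^2=0$, and $a^1$ determines $\hat p$. This settles
the case of $a^1$.

If $\al^2>0$, then $\al^1>0$ and $F=(M,0)$. If $\al^2=0$, then $a^2$ determines
$\hat p^1$, and hence $w^1$. Either $w^1\ge2$ and $F=(M,0)$, or $\al^1=0$ and $a^2$
determines $\hat p^2$ as well.

The set $\{|p|\le R+1\}$ is compact, so $F^k$ is a continuous function of
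$a^{3-k}(p)$. The Stone--Weierstrass theorem gives $\Phi_k$.

(ii) This follows by substitution in \eqref{eqgates}. On both sets each argument
$\varphi_j$ lies at a distance at least $\de/(4R+4)$ from $[0,1]$.

(iii) Every action in the support of an equilibrium is a best reply. So each of its
gates maximizes $a_j\bar\varphi_j-\frac12(a_j)^2$ plus an $\om$-Lipschitz function,
where $\bar\varphi_j$ is the mean of $\varphi_j$ under the strategy of the opponent.
Hence
\[
[\bar\varphi_j-\om]\le a_j\le[\bar\varphi_j+\om].
\]
Going through \eqref{eqgates} in order, we find errors at most $\om$, $4\om$, $9\om$
and $10\om$. On $\RC_0'\cup\RC_1'$ the margin noted in (ii) makes all errors vanish.
\end{proof}

\section{The perturbed game}

Formula \eqref{equn} makes sense for real $z$ and $n$, and it is positively
homogeneous in $(z,n)$. We define a game $\tilde\Ga$ by
\begin{equation}
\label{eqcenter}
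\begin{aligned}
\tilde Q_{ij}&=Q_{ij}(x,b)+\ka\,\theta_{e_j-e_i}(a)/x_{0,i},\\
\tilde B_k&=B_k(x,b)-\varepsilon_1|b^k-b_*^k|-\ka\sum_e\theta_e(a)\bar p_e^k
+\ga\ka\Psi_k(0,a)+\ga\Phi_k(a^{3-k}),\\
\tilde G&=G(x)+\ga\,u_{1/r}(x-x_0).
\end{aligned}
\end{equation}
The set $\OC$ will be the open ball of radius $\nu$ around $\tilde\Ga$. We shall work
in the window $|x-x_0|\le\varrho$, where $2\varrho<\min_ix_{0,i}$. The parameters are
chosen in the following order: first the small numbers $\varepsilon_1$, $\ka$, $\ga$;
then $\varrho$ and $\nu$; then $T$; and then the large integer $r$. At the very end we
decrease $\nu$ once more.

The $bLip$-norm of $u_{1/r}(x-x_0)$ is bounded uniformly in $r$. So we can arrange
that $\OC$ lies within $\varepsilon_0$ of $\Ga_0$ and that all rates are positive. Let
$H'$ and $G'$ be the local and the terminal payoffs of an arbitrary game in $\OC$.

\begin{prop}
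\label{proplocal}
The parameters $\varepsilon_1,\ka,\ga,\varrho,\nu$ can be chosen, independently of
$r$, so that the following holds for every game in $\OC$, $|x-x_0|\le\varrho$ and
$|p|\le R+1$. Every element of $\EC(x,\bar p+\ga p)$ has the form
\begin{equation}
\label{eqlocal}
\bar H+\ga\Big(\sum_eq_ep_e+F(p)+\zeta\Big), \qquad |\zeta|\le\eta/2.
\end{equation}
For $p\in\RC_\al'$, $\al=0,1$, the only equilibrium of the local game is the constant
profile $(b_*,a(p))$. In this case $\zeta=\zeta_\al(x,p)$, where $\zeta_\al$ is affine
in $p$ with scalar coefficients and, for all $p$,
\[
|\zeta_\al(x,p)|\le\eta(1+|p|), \qquad
|\zeta_\al(x,p)-\zeta_\al(x',p)|\le C(1+|p|)\,|x-x'|.
\]
The constant $C$ does not depend on $r$ or on the game.
\end{prop}

\begin{proof}
By \eqref{eqcenter},
\begin{multline*}
H_k'(x,\bar p+\ga p,b,a)=H_k(x_0,\bar p,b)-\varepsilon_1|b^k-b_*^k|\\
+\ga\Big(\sum_eq_e(x_0,b)p_e^k+\ka\Psi_k(p,a)+\Phi_k(a^{3-k})\Big)+o(1).
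\end{multline*}
Here the remainder tends to zero as $\varrho,\nu\to0$, in the $bLip$-norm with respect
to $(b,a)$ and uniformly in $x$ and $p$. We have used that the data of $\Ga_0$ are
$C^1$.

Take $\ga$ so small that $\ga\sum_eq_e(x_0,b)p_e^k$ is $\varepsilon_1/2$-Lipschitz in
$b$. For small $\varrho$ and $\nu$, replacing any $b^k\neq b_*^k$ by $b_*^k$ then
strictly increases $H_k'$, whatever the other controls are. So $b=b_*$ in every
equilibrium. After division by $\ga\ka$, Proposition \ref{propgates} (iii) applies to
the gates, with $\om\to0$ as $\varrho,\nu\to0$. Together with part (i) of that
proposition, this gives \eqref{eqlocal} if $\ka$ is small.

On $\RC_\al'$ the profile is constant, so the payoff is affine in $p$ and Lipschitz in
$x$. The coefficient of $p_e$ in $\zeta_\al$ is the difference between the actual rate
of the jump $e$ and $q_e$. It tends to zero with $\ka$, $\varrho$ and $\nu$. With
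\eqref{eqlocal} this gives the stated bounds.
\end{proof}

Let $b_{off}$ and $b_{on}$ be the constant profiles that correspond to $\RC_0'$ and
$\RC_1'$. In the game $\tilde\Ga$, their drifts at $x_0$ differ by
$(\ka/J)\sum_{e\in E^+}e\neq0$. For small $\varrho$ and $\nu$ the two drifts are
therefore different in the whole window, for all games in $\OC$.

\section{Localization and the proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thmain}]
Let $r$ be a multiple of the denominators of $x_0$, and let $N=rn$, $T\le1$ and
$\bar s=TN$. Below, $C$ denotes constants that do not depend on $T$, $r$, $N$, the game
in $\OC$ or its equilibrium. Let $\bar G(x)=G(x_0)+\nabla G(x_0)\cdot(x-x_0)$. Given an
equilibrium $V^N$, define $u$ by
\[
V^N(t,x)=\bar G(x)+t\bar H+\frac{\ga}{N}\,u\big(N(x-x_0),Nt\big).
\]
Then $D^NV^N=\bar p+\ga Du$ and $\pa_tV^N=\bar H+\ga\dot u$. In the window
$|z|\le\varrho N$ we have the crude bounds
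\begin{equation}
\label{eqcrude}
|u|\le CN, \qquad |\dot u|\le C(1+|Du|).
\end{equation}
The initial value is
\[
u(z,0)=u_n(z)+\frac N\ga\,G_{rem}(x_0+z/N), \qquad
G_{rem}=(G-\bar G)+(G'-\tilde G).
\]
For small $\varrho$ and $\nu$, the function $G_{rem}$ is $\ga\eta/2$-Lipschitz in the
window.

We now build an admissible perturbation that reproduces the errors of this particular
equilibrium. Extend $G_{rem}$ and the functions $\zeta_\al(\cdot,p)$ from the window to
the whole hyperplane by the radial retraction. This at most doubles their Lipschitz
constants. Put $\bar u_0(z)=(N/\ga)G_{rem}(x_0+z/N)$, and write $\zeta_\al(z,p)$ for
$\zeta_\al(x_0+z/N,p)$. Let
\[
\zeta_*(z,s)=\dot u-Lu-F(Du) \quad\text{if } |z|\le\varrho N
\text{ and } |Du(z,s)|\le R+1,
\]
and let $\zeta_*=0$ otherwise. By \eqref{eqlocal}, $|\zeta_*|\le\eta/2$ for almost all
$s$, and we put $\zeta_*=0$ at the remaining times. Choose Lipschitz cut-offs
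$0\le\chi_\al\le1$ that equal $1$ on $\RC_\al$ and $0$ outside $\RC_\al'$, and put
\[
\zeta(z,s,p)=\chi_0(p)\zeta_0(z,p)+\chi_1(p)\zeta_1(z,p)
+\big(1-\chi_0(p)-\chi_1(p)\big)\zeta_*(z,s).
\]
By Proposition \ref{proplocal}, this perturbation is $\eta$-admissible if $CT\le\eta$.
The same proposition shows that $u$ satisfies the equation in \eqref{eqlat}, for almost
all $s$, at every site of the window where $|Du|\le R+1$.

Let $\tilde u$ be the solution of \eqref{eqlat} given by Theorem \ref{thlattice}, so
that $|D\tilde u|\le R$. In the window,
\begin{equation}
\label{eqcompare}
|\dot u-\dot{\tilde u}|\le C\,|Du-D\tilde u|.
\end{equation}
If $|Du|\le R+1$, this holds because $F$ and $\zeta$ are Lipschitz on this set, with a
constant of the allowed kind. If $|Du|>R+1$, then $|Du-D\tilde u|\ge1$, and
\eqref{eqcompare} follows from \eqref{eqcrude}.

Let $W_j(s)$ be the maximum of $|u-\tilde u|$ over $|z|\le\varrho N-j$. The initial
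values agree in the window, and $W_0\le CN$. By \eqref{eqcompare},
$W_j(s)\le C\int_0^sW_{j-1}$. Hence
\[
W_j(s)\le CN\,\frac{(CTN)^j}{j!}.
\]
Take $j=\lfloor\varrho N/2\rfloor$ and fix $T$ small compared with $\varrho/C$. Then
$u-\tilde u$ tends to zero exponentially fast as $N\to\infty$, uniformly for
$|z|\le\varrho N/2$ and $s\le\bar s$.

Finally, take $r\ge\max(12C_3/T,\,6/\varrho)$ and $x^*=x_0+e_*/r$. If $t\in[T/2,T]$ and
$|x-x^*|\le1/(2dr)$, then $z=N(x-x_0)$ and $s=Nt$ satisfy
\[
\ell(z)\ge n/2, \qquad |z|\le2n\le\varrho N/2-1, \qquad s\ge6C_3n\ge2C_3(n+|z|).
\]
So for large $n$ Theorem \ref{thlattice} applies to $\tilde u$ at $(z,s)$. It follows
that $Du(z,s)\in\RC_1'$ if $n\in S$, and $Du(z,s)\in\RC_0'$ if $n\notin S$. By
Proposition \ref{proplocal} this proves (ii).

Put $\Delta=\ga T/(5C_3)$. Again by Theorem \ref{thlattice}, the quantity
\[
V_1^N(T,x^*)-G_1'(x^*)-T\bar H_1=\frac\ga N\big(u^1(ne_*,\bar s)-u^1(ne_*,0)\big)
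\]
is at least $5\Delta-o(1)$ if $n\in S$, and at most $\Delta+o(1)$ if $n\notin S$. We
decrease $\nu$ so that $\nu\le\Delta/2$. Then (i) holds with
$v=\tilde G_1(x^*)+T\bar H_1+3\Delta$.

It remains to check that $\tilde\Ga$ is regular under the last assumption of the
theorem. For any $(x,p)$, the local payoff of principal $k$ is the sum of a function of
$b$ and a function of $a$. The control $b^k$ maximizes a strongly concave function. Up
to a constant, this function does not depend on the opponent, and $p$ enters it only
through a term that is linear in $p$ and in $b^k$. So the maximizer is unique and
Lipschitz in $p$. The best value of each gate is $[\varphi]$, where $\varphi$ is affine
in $p$ and in the means of the earlier gates of the opponent. Hence the gates are
determined one after another, and they are Lipschitz in $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsimple}]
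Apply the above construction with $d=3$, one-point sets $U^k$, constant rates and
$B=G=0$. The game \eqref{eqcenter} is then regular and has the stated form. Multiplying
its rates and running payoffs by $T$ turns the horizon $T$ into $1$. It remains to
subtract $v$ from $\tilde G_1$ and to divide the payoffs of the first principal by
$\Delta$, which does not change the best replies.
\end{proof}

\chapter{Appendix: Notes and complements}

We list the results closest to ours and the sources of the ideas we have used.

1. {\it Dynamic LLN for control and for zero-sum games.}

The model, and the question whether competitive control passes to the limit, come from
Kolokoltsov \cite{Ko12} and from Kolokoltsov and Malafeyev \cite{KM}. For one principal
see also Gast, Gaujal and Le Boudec \cite{GGL}. For zero-sum games, convergence is proved
in \cite[Section 3.4]{KM} for decisions taken at the intervals $\tau=N^{-\varepsilon}$,
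$0<\varepsilon<1$, and by Averboukh \cite{Av17} in continuous time. Several principals
without foresight are treated in \cite[Section 2.6]{KM}.

Section 3.4 of \cite{KM} ends with a transfer principle for many principals, stated
without proof. It concerns the steps $\tau=N^{-\varepsilon}$ and assumes that the
deterministic approximations converge. We neither prove nor refute this conditional
statement. Our results concern the continuous-time game that these schemes are meant to
approximate. They show that the zero-sum theorem has no counterpart for it, even among
games arbitrarily close to zero-sum ones.

2. {\it Nonzero-sum differential games.}

Bressan and Shen \cite{BS1,BS2} solved the Hamilton--Jacobi system of a nonzero-sum game
in hyperbolic one-dimensional cases, and showed that in general its Cauchy problem is
ill-posed. Cardaliaguet \cite{Ca} found an instability of the feedback equilibrium payoff
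in a game on the line. These are the closest negative results known to us. Adding noise is
one of the remedies mentioned in \cite{BS2}, and a finite population supplies such a
noise. Our results show that it need not select any limit, even when it makes the
equilibrium unique, and that this failure occurs on open sets of games.

In the positive direction, Averboukh \cite{Av19} turns solutions of nearby stochastic
games into approximate equilibria of a differential game, using memory and a public
signal. Results on approximate equilibria do not conflict with ours.

3. {\it Computation by games.}

Using best replies as arithmetic gates is the basic device of Daskalakis, Goldberg and
Papadimitriou \cite{DGP}. That optimal behavior can realize nearly arbitrary dynamics is a
theme of Boldrin and Montrucchio \cite{BM} and, for Markov equilibria, of Dana and
Montrucchio \cite{DM}. Exponential lower bounds for games go back to Stockmeyer and
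Chandra \cite{SC}, where the input describes a position or the rules. In Theorem
\ref{thhard} the game, the initial state and the accuracy are fixed, and only the number of
agents varies.

Andrade, Frongillo and Piliouras \cite{AFP} and Hirota \cite{Hi} simulate machines by the
replicator dynamics. There the computation is carried by the trajectory of a
finite-dimensional ODE on an unbounded time interval. Here it is carried by the value
functions, on the scale of single agents, within a fixed horizon.

4. {\it Tools.}

Simulating discrete machines by strongly attracting targets follows Branicky \cite{Br}; for
versions that tolerate errors see \cite{GCB}. Replacing a global clock by generation
counters is an idea of Nakamura \cite{Na}. Our interface resembles an undercompressive
shock, whose speed is determined by its inner structure rather than by the limiting equation
\cite{LF}. The iteration used for localization is a finite propagation estimate of the
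Lieb--Robinson type \cite{LR}. To our knowledge, the combination in Theorem
\ref{thlattice} is new: a computation by an evolution that sees only differences, which is
stable on arbitrarily long time intervals and has a macroscopic output.

5. {\it Questions left open.}

We need $d\ge3$ to have a line transversal to the drift. We need non-additive payoffs to
copy the gates, and kinks in the terminal payoffs to load the input. We do not know whether
an open set as in Theorem \ref{thmain} exists for $d=2$, or within the class of games whose
rates and running payoffs are additive in all controls.

\backmatter

\addcontentsline{toc}{chapter}{Bibliography}

\end{document}
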